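\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A L\'evy input fluid queue with input switching\\ and unbounded workload corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a queue with spectrally positive L\'evy input in which the workload and the input are both adjusted at Poisson inspection epochs. Palmowski, Vlasiou and Zwart found the steady-state tail for convolution equivalent input when the corrected workload is bounded by a random variable that does not depend on the current level. We remove this bound. For subexponential input we allow any rule for switching the input, and any correction that equals, up to a suitably dominated additive term, a monotone nonexpansive random map with unbounded mean removal. Let $H(x)$ be the mean number of steps for which this map keeps one jump above $x$. When $H$ is finite and long-tailed and the input tails are asymptotically proportional, we give a necessary and sufficient condition for the single-jump formula $P(U>x)\sim\kappa H(x)$. The condition holds for every such map if the input is strong subexponential or of dominated variation. We also obtain an integral test for stability. For convolution equivalent input with a positive exponent and asymptotically homogeneous corrections, we find the tail under a spectral radius condition.
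\end{abstract}

\section{Introduction}

This paper concerns the steady-state workload $U$ of a queue that is inspected at the epochs of a Poisson process. Between inspections the workload is a spectrally positive L\'evy process reflected at zero. At an inspection, a controller sees the workload, the input in use, and whether two thresholds were reached since the last inspection. A random map $F=(F^{(1)},F^{(2)})$ then gives the new workload and the new input.

The model is due to Palmowski, Vlasiou and Zwart~\cite{pvz}, who extended~\cite{pv11}. Their main result on tails \cite[Th.~6.1]{pvz} states that, for convolution equivalent input, $P(U>x)$ is asymptotically a linear combination of the tails of the L\'evy measures. It requires a single random variable to dominate the corrected workload, however large the workload was before. Every large value is then forgotten at the next inspection. This excludes the TCP and inventory models of~\cite{pvz}.

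Here we let a large workload survive any number of inspections. In the subexponential case we assume that $F^{(1)}$ equals a random map $\Psi$ up to a dominated additive term. We ask that the retained work $\Psi(u)$ and the removed work $u-\Psi(u)$ are both nondecreasing in $u$, and that the mean removal is unbounded. No particular form is imposed on $\Psi$, and $F^{(2)}$ is arbitrary. Let $\Delta$ have a distribution $G$ against which the input tails are measured, and put
\[
H(x)=\sum_{n\geqslant0}P(\Psi_n\circ\cdots\circ\Psi_1(\Delta)>x).
\]
Suppose that $H$ is finite and long-tailed. Theorem~\ref{t:main} shows that $P(U>x)/H(x)$ tends to an identified constant $\kappa$ under a convolution condition on $G$ and $\Psi$. The condition is also necessary when all input tails are asymptotic to positive multiples of $\bar G$. For regularly varying, lognormal and heavy-tailed Weibull input it holds whatever $\Psi$ is. Bounded corrections are the case $\Psi=0$. The same method gives a stability test (Theorem~\ref{t:stab}). Theorem~\ref{t:alpha} removes the bound for the classes $\mathcal S^{(\alpha)}$ with $\alpha>0$, for corrections that are asymptotically homogeneous.

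Earlier tail results for unbounded corrections concern particular maps. For one input and $F^{(1)}(u)=Au$ with $0\leqslant A\leqslant1$, regularly varying tails are treated by Boxma et al.~\cite{bkp} and by Palmowski and Vlasiou \cite[Prop.~3.3]{pv26}. For affine recursions without reflection, see Grey~\cite{grey} for regular variation, and Tang and Yuan~\cite{ty} for subexponential innovations under a further tail condition. Maps close to affine ones are studied in~\cite{dd,dysz}. Denisov et al.~\cite{dfk} treat random walks with infinite negative mean, which correspond to $\Psi(u)=(u-R)^+$ with $ER=\infty$. The closest work on nonlinear removal is that of Asmussen~\cite{asm98} on storage processes with a deterministic release rate. For the supremum of a random walk with finite mean, Korshunov~\cite{kor} showed that the single-jump formula forces the tail to be subexponential. That cannot be the criterion here: we give an example with Pareto input in which the formula holds and $U$ is not subexponential.

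Our results have some limits. We assume that each input tail divided by $\bar G$ has a finite limit, possibly zero, and for $\alpha>0$ we leave out lattice tails. In the subexponential case we do not cover maps that expand distances, maps $\Psi$ that depend on the environment or on the threshold indicators, or maps with bounded mean removal. In the last case the drift of the input enters the answer; see Borovkov and Korshunov~\cite{bk3}.

Section~\ref{s:model} describes the model, and Section~\ref{s:prelim} collects facts on tails and on L\'evy processes. In Section~\ref{s:emb} we compare the embedded chain with the iterates of $\Psi$ and deduce the stability test. Section~\ref{s:ex} computes $H$ in examples. The tail theorems are proved in Section~\ref{s:tail}.

\section{Model description}\label{s:model}

Let $\mathcal E$ be a finite set of environments. For $i\in\mathcal E$, let $X_i$ be a spectrally positive L\'evy process with $X_i(0)=0$, non-monotone paths and L\'evy measure $\Pi_i$. Fix thresholds $0\leqslant L<K<\infty$. The periods between inspections are called \emph{cycles}. Their lengths are independent copies of an exponential variable $e_q$ with rate $q$.

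At the end of cycle $n$ we record $W_n=(U_n,J_n)$. Here $U_n$ is the workload and $J_n=(J_{S,n},J_{I,n},J_{E,n})$ lies in $\mathcal J=\{0,1\}^2\times\mathcal E$. The first two coordinates of $J_n$ indicate whether the supremum of the workload over the cycle was at least $K$, and whether its infimum was at most $L$. The third is the environment of the cycle.

Let $F_n$ be i.i.d.\ copies of a measurable random map $F:[0,\infty)\times\mathcal J\to[0,\infty)\times\mathcal E$. If $F_n(W_{n-1})=(v,i)$, then cycle $n$ starts at level $v$ and is driven by an independent copy of $X_i$, reflected at zero. Thus $(W_n)$ is a Markov chain. We write $(U,J)$ for a vector with any one of its stationary distributions. As in~\cite{pvz}, $U$ is the steady-state workload by PASTA.

A \emph{skeleton} is a random map $\Psi:[0,\infty)\to[0,\infty)$ such that $\Psi(0)=0$,
\begin{equation}\label{e:lip}
\Psi(u)\leqslant\Psi(u+v)\leqslant\Psi(u)+v,\qquad u,v\geqslant0,
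\end{equation}
and the nondecreasing function $r(u)=E[u-\Psi(u)]$ tends to infinity. Except in Section~\ref{ss:alpha}, we make the following assumption.

\begin{itemize}
\item[(A)] There are a skeleton $\Psi$ and a pair $(B,B')$ of finite nonnegative variables, independent of $\Psi$, such that $EB'<\infty$ and
\[
\Psi(u)-B'\leqslant F^{(1)}(u,\bar j)\leqslant\Psi(u)+B\qquad\text{for all }u\geqslant0,\ \bar j\in\mathcal J.
\]
\end{itemize}
The map $F^{(1)}$ itself need not be monotone or continuous. Some examples are:
\begin{enumerate}
\item $\Psi(u)=0$ (clearing, the rule $(B-u)^+$, and all bounded corrections);
\item $\Psi(u)=Au$ with $0\leqslant A\leqslant1$ and $P(A<1)>0$ (TCP and random collapses);
\item $\Psi(u)=(u-u^\beta)^+$ with $0<\beta<1$ (sublinear removal);
\item $\Psi(u)=(u-R)^+$ with $R\geqslant0$ and $ER=\infty$.
\end{enumerate}
Mixtures and compositions of skeletons are again skeletons.

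\section{Preliminaries on tails and L\'evy processes}\label{s:prelim}

\subsection{Classes of distributions}

We write $\bar\mu(x)=\mu((x,\infty))$. A distribution $G$ on $[0,\infty)$ belongs to $\mathcal S^{(\alpha)}$, $\alpha\geqslant0$, if for every real $t$, as $x\to\infty$,
\[
\frac{\bar G(x-t)}{\bar G(x)}\to\e^{\alpha t},\qquad
\frac{\overline{G*G}(x)}{\bar G(x)}\to2\int\e^{\alpha y}G(\td y)<\infty .
\]
The class $\mathcal S=\mathcal S^{(0)}$ consists of the subexponential distributions. The strong subexponential class $\mathcal S^*\subset\mathcal S$ is defined by a finite mean and $\int_0^x\bar G(x-z)\bar G(z)\td z\sim2\bar G(x)\int_0^\infty\bar G(z)\td z$. It contains the lognormal and heavy-tailed Weibull laws. A positive nonincreasing function $f$ is \emph{long-tailed} if $f(x+1)\sim f(x)$, and \emph{subexponential} if it is eventually the tail of a law in $\mathcal S$.

We use the following standard facts \cite{fkz,pakes}. Let $G\in\mathcal S^{(\alpha)}$, and let $\chi,\chi'$ be independent with right tails $O(\bar G)$.
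\begin{itemize}
\item[(S1)] The tail of $\chi+\chi'$ is $O(\bar G)$, and
$\lim_{a\to\infty}\limsup_{x\to\infty}P(\chi+\chi'>x,\ \chi\wedge\chi'>a)/\bar G(x)=0$.
\item[(S2)] If the tails of $\chi,\chi'$ divided by $\bar G$ tend to $c,c'$, then
$P(\chi+\chi'>x)/\bar G(x)\to cE\e^{\alpha\chi'}+c'E\e^{\alpha\chi}$.
\item[(S3)] A long-tailed $\bar\mu$ is subexponential if and only if
\[
\lim_{a\to\infty}\limsup_{x\to\infty}\frac1{\bar\mu(x)}\int_{(a,x-a]}\bar\mu(x-z)\mu(\td z)=0 .
\]
If two long-tailed tails have the same order, then both or neither are subexponential.
\end{itemize}
We also use \emph{comparison of tails}. If $f\geqslant0$ is nondecreasing and $\bar\mu(t)\leqslant C\bar\mu'(t)$ for $t\geqslant a$, then $\int_{(a,\infty)}f\td\mu\leqslant C\int_{(a,\infty)}f\td\mu'$. If $f$ is constant from $x$ onwards, the hypothesis is needed only for $t\in[a,x]$.

\subsection{Fluctuation identities}

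Put $\chi_i'=-\inf_{s\leqslant e_q}X_i(s)$ and $\chi_i=X_i(e_q)+\chi_i'$. By the Wiener--Hopf factorisation~\cite{kyp}, these variables are independent, $\chi_i'$ is exponential with some rate $\Phi_i>0$, and $\chi_i$ has the law of $\sup_{s\leqslant e_q}X_i(s)$. In particular, $\chi_i$ is unbounded. Let $P_{i,v}$ describe a cycle that starts at level $v$ in environment $i$. Its final level is
\begin{equation}\label{e:WH}
Y=\chi_i+(v-\chi_i')^+,\qquad\text{so that}\quad\chi_i-\chi_i'\leqslant Y-v\leqslant\chi_i .
\end{equation}

\begin{lem}\label{l:cycle}
Let $G\in\mathcal S^{(\alpha)}$, $\bar\Pi_i(x)/\bar G(x)\to c_i\in[0,\infty)$ and $\varphi_i:=\log E\e^{\alpha X_i(1)}<q$. Then for $v\geqslant0$ and $l=0,1$,
\[
\frac{P_{i,v}(Y>x,\,J_I=l)}{\bar G(x)}\to\frac{c_i}{q-\varphi_i}E_{i,v}[\e^{\alpha Y};J_I=l].
\]
\end{lem}

\begin{proof}
For $c_i>0$, a result of~\cite{pv11}, restated in \cite[Lemma~6.2]{pvz}, gives
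\[
\frac{P(\chi_i>x)}{\bar G(x)}\to\frac{c_iq}{(q-\varphi_i)^2}\frac{\Phi_i+\alpha}{\Phi_i}=\frac{c_i}{q-\varphi_i}E\e^{\alpha\chi_i}.
\]
For $c_i=0$, add to $X_i$ a compound Poisson process with L\'evy measure $\eps G$ and let $\eps\downarrow0$. By \eqref{e:WH} and (S2), the claim holds without the restriction on $J_I$. Since there are no negative jumps, the strong Markov property and the lack of memory of $e_q$ give
\[
P_{i,v}(Y\in\cdot\,,J_I=1)=P_{i,v}(J_I=1)\,P_{i,v\wedge L}(Y\in\cdot).
\]
This proves the case $l=1$, and $l=0$ follows by subtraction.
\end{proof}

\section{Equilibrium of the embedded process}\label{s:emb}

In each cycle we generate a copy of every $X_i$, although only one is used. Put
\[
\xi=B+\max_i\chi_i,\qquad\eta=B'+\max_i\chi_i',
\]
and let a subscript $n$ denote the copies used in step $n$. The triples $(\Psi_n,\xi_n,\eta_n)$ are i.i.d., $\Psi_n$ is independent of $(\xi_n,\eta_n)$, and $E\eta<\infty$. By (A) and \eqref{e:WH},
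\begin{equation}\label{e:rec}
U_n=\Psi_n(U_{n-1})+\zeta_n,\qquad\text{where }-\eta_n\leqslant\zeta_n\leqslant\xi_n .
\end{equation}

Fix $x_0$ with $r(x_0)>0$. Let $\Psi^{(n)}=\Psi_n\circ\cdots\circ\Psi_1$, with $\Psi^{(0)}$ the identity. For $y\geqslant0$ and $x\geqslant x_0$ define
\[
N(y,x)=\sum_{n\geqslant0}P(\Psi^{(n)}(y)>x),\qquad T(y)=N(x_0+y,x_0).
\]
Thus $N(y,x)$ is the mean number of steps that the skeleton needs to bring $y$ into $[0,x]$.

\begin{lem}\label{l:N}
Let $x\geqslant x_0$ and $y,z,t\geqslant0$.
\begin{itemize}
\item[(a)] $N(y,x)\leqslant y/r(x)$ and $N(y,x)=\1(y>x)+EN(\Psi(y),x)$.
\item[(b)] There is a measure $\nu_x$ on $[x,\infty)$ with $N(y,x)=\int\1(w<y)\nu_x(\td w)$.
\item[(c)] $N(y+t,x+t)\leqslant N(y,x)$. If $z\geqslant x$, then $N(y,x)\leqslant N(y,z)+N(z,x)$.
\item[(d)] $N(z+y,x)-N(z,x)\leqslant N((z\wedge x)+y,x)\leqslant T(y)$.
\item[(e)] $T$ is nondecreasing and subadditive, and $T-N(\cdot,x)$ is bounded.
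\item[(f)] $ET(\chi_i)<\infty$ if and only if $\int_{(1,\infty)}T\td\Pi_i<\infty$.
\end{itemize}
\end{lem}

\begin{proof}
Each step from a level above $x$ removes at least $r(x)$ on average, and the total removal is at most $y$. This and a first-step decomposition give (a). For (b), sum the laws of the variables $\sup\{y:\Psi^{(n)}(y)\leqslant x\}$, discarding any mass at infinity.

The first part of (c) follows from $\Psi^{(n)}(y+t)\leqslant\Psi^{(n)}(y)+t$. For the second, stop the iteration when it enters $[0,z]$ and use monotonicity. In (d), the first inequality is an equality if $z\leqslant x$. If $z>x$, then by (c) the difference is at most $N(z+y,z)\leqslant N(x+y,x)$. The second inequality also follows from (c).

Subadditivity follows from (d) with $x=x_0$. Moreover,
\[
N(y,x)\leqslant T(y)\leqslant N(y,x_0)+T(x_0)\leqslant N(y,x)+N(x,x_0)+T(x_0),
\]
which completes (e).

For (f), remove from $X_i$ the jumps larger than $1$. The supremum over $[0,e_q]$ of the remaining process has finite mean. By (a) and subadditivity, $ET(\chi_i)\leqslant C+q^{-1}\int_{(1,\infty)}T\td\Pi_i$ for some $C<\infty$. Conversely, suppose $\bar\Pi_i(1)>0$, and let the first jump larger than $1$ have time $\sigma$ and size $D$. For large $a$, the event $\{\sigma<e_q,\,X_i(\sigma-)\geqslant-a\}$ has positive probability. It is independent of $D$, and on it $T(D)\leqslant T(\sup_{s\leqslant e_q}X_i(s))+T(a)$.
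\end{proof}

The difficulty in comparing $(U_n)$ with the skeleton is that the small increments $\zeta_n$ accumulate during a long descent. We collect them in a separate account, and spend a small fraction $\theta$ of the applications of $\Psi$ on that account. Inequality \eqref{e:lip} makes this possible, and since $r(u)\to\infty$, any $\theta>0$ is enough. The next two lemmas use this idea in opposite directions.

\begin{lem}\label{l:low}
For every $\eps>0$ there is $h>0$ such that every stationary version of the chain satisfies
\[
P(U>x)\geqslant(1-\eps)E[N(U_1,x+h);\,U_0\leqslant x],\qquad x\geqslant x_0 .
\]
\end{lem}

\begin{proof}
First start the chain in a state with $U_0=y$, and let $\tau=\inf\{n\geqslant0:U_n\leqslant x\}$. Let $\Psi_n'$ be i.i.d.\ and independent of everything else, equal to a copy of $\Psi$ with probability $\theta$ and to the identity otherwise. Set $y_0=y$, $\ell_0=0$ and
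\[
y_n=\Psi_n'(\Psi_n(y_{n-1})),\qquad\ell_n=\Psi_n'(\ell_{n-1}+\eta_n).
\]
We claim that $y_n\leqslant U_n+\ell_n$. If this holds for $n-1$, then \eqref{e:lip} and \eqref{e:rec} give $\Psi_n(y_{n-1})\leqslant U_n+\ell_{n-1}+\eta_n$. Applying $\Psi_n'$ and \eqref{e:lip} proves it for $n$. By \eqref{e:lip} again, $(y_n-\ell_n)^+$ is nonincreasing in $n$.

Let $\sigma=\inf\{n:y_n\leqslant x+h\}$, so that $E\sigma\leqslant N(y,x+h)<\infty$. If $n<\sigma$ and $\ell_n\leqslant h$, then $U_k\geqslant y_k-\ell_k>x$ for all $k\leqslant n$. Hence
\[
E\tau\geqslant E\sigma-E\sum_{n<\sigma}\1(\ell_n>h).
\]
By Lemma~\ref{l:N}(a), the bounded process $N(y_n,x+h)$ has conditional mean increments at least $-(1+\theta)$. Optional stopping gives $(1+\theta)E\sigma\geqslant N(y,x+h)$. The nonnegative process $\ell_n$ has conditional mean increments at most $E\eta-\theta r(h)\1(\ell_n>h)$. Optional stopping gives $\theta r(h)E\sum_{n<\sigma}\1(\ell_n>h)\leqslant E\eta\,E\sigma$. Choosing first $\theta$ small and then $h$ large, we obtain
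\[
E\tau\geqslant\Big(1-\frac{E\eta}{\theta r(h)}\Big)\frac{N(y,x+h)}{1+\theta}\geqslant(1-\eps)N(y,x+h).
\]
For a stationary chain, decomposing at the last visit to $[0,x]$ gives
\[
P(U>x)\geqslant\sum_{k\geqslant1}P(U_0\leqslant x,\ U_1,\dots,U_k>x)=E[E_{W_1}\tau;\,U_0\leqslant x].\qedhere
\]
\end{proof}

\begin{lem}\label{l:up}
Suppose $ET(\xi)<\infty$. Let $0<\theta\leqslant1/2$, let $b>0$ satisfy $P(\xi>b)\leqslant\theta$, and put $p=(1-\theta)P(\xi\leqslant b)\geqslant(1-\theta)^2$. For any initial law there are processes $0\leqslant Z_n\leqslant Z_n^*$ and $\ell_n\geqslant0$, events $\Omega_n\in\sigma(W_0)$ with $P(\Omega_n)\to1$, constants $s,C>0$, and a $[0,\infty]$-valued variable $Z^*$ independent of $\xi$, with the following properties for $x\geqslant x_0$.
\begin{itemize}
\item[(a)] $U_n\leqslant Z_n+\ell_n$ and $E[\e^{s\ell_n};\Omega_n]\leqslant C$.
\item[(b)] $P(Z_n^*>t\mid W_0,\ell_n)\leqslant P(Z^*>t)$ for all $t$.
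\item[(c)] $pP(Z^*>x)\leqslant E[N((Z^*\wedge x)+\xi,x);\,\xi>b]\leqslant E[T(\xi);\,\xi>b]$.
\item[(d)] If the chain is stationary, then for all $a\geqslant0$ and $n\geqslant1$,
\[
\frac pn\sum_{k<n}P(Z_k>x)\leqslant EN(a+\zeta_1^+,x)+E[N((Z^*\wedge x)+\xi,x);\,\xi>b,\,Z^*>a].
\]
\end{itemize}
\end{lem}

\begin{proof}
Give step $n$ type 1 if $\xi_n>b$. Otherwise toss an independent coin, and give it type 2 with probability $1-\theta$ and type 3 with probability $\theta$. The type is independent of $\Psi_n$, and type 2 has probability $p$. Start from $Z_0=Z_0^*=0$ and $\ell_0=U_0$, and set
\[
(Z_n,Z_n^*,\ell_n)=
\begin{cases}
(Z_{n-1}+\zeta_n^+,\ Z_{n-1}^*+\xi_n,\ \ell_{n-1}+b)&\text{for type 1,}\\
(\Psi_n(Z_{n-1}),\ \Psi_n(Z_{n-1}^*),\ \ell_{n-1}+b)&\text{for type 2,}\\
(Z_{n-1},\ Z_{n-1}^*,\ \Psi_n(\ell_{n-1})+b)&\text{for type 3.}
\end{cases}
\]
Induction with \eqref{e:lip} and \eqref{e:rec} gives $Z_n\leqslant Z_n^*$ and $U_n\leqslant Z_n+\ell_n$.

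Choose $u$ with $\theta P(\xi\leqslant b)r(u)>b$. On $\{\ell_{n-1}\geqslant u\}$, the increment $\ell_n-\ell_{n-1}$ is at most $b-\1(\text{type 3})(u-\Psi_n(u))$. This variable is bounded, is independent of the past, and has negative mean. So there are $s>0$ and $\lambda<1$ such that the conditional mean of $\e^{s\ell_n}$ given the past is at most $\lambda\e^{s\ell_{n-1}}+\e^{s(u+b)}$. Iteration proves (a) with $\Omega_n=\{\lambda^n\e^{sU_0}\leqslant1\}$.

Now condition on $W_0$, on the positions of the type 3 steps, and on the maps used in these steps. This determines $\ell_n$. Conditionally, $Z_n^*$ is the image of $0$ under $m$ i.i.d.\ nondecreasing maps, where $m$ is the number of other steps up to time $n$. The law of these maps does not depend on the conditioning. Composing them in reverse order gives a sequence that is nondecreasing in $m$; let $Z^*$ have the law of its limit. This proves (b). Since $m\to\infty$ a.s.\ as $n\to\infty$, we also have $P(Z_n^*>x)\to P(Z^*>x)$.

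By Lemma~\ref{l:N}(a) and (d), $EN(Z_k,x)\leqslant kET(\xi)<\infty$ and
\[
EN(Z_{k+1},x)-EN(Z_k,x)\leqslant-pP(Z_k>x)+E[N((Z_k\wedge x)+\zeta_{k+1}^+,x);\,\xi_{k+1}>b].
\]
As $N(Z_0,x)=0$, summation gives
\[
p\sum_{k<n}P(Z_k>x)\leqslant\sum_{k<n}E[N((Z_k\wedge x)+\zeta_{k+1}^+,x);\,\xi_{k+1}>b].
\]
Split each expectation according to whether $Z_k\leqslant a$. On $\{Z_k>a\}$, use $Z_k\leqslant Z_k^*$, $\zeta_{k+1}^+\leqslant\xi_{k+1}$ and (b). This gives (d). The last display also holds with $(Z_k^*,\xi_{k+1})$ in place of $(Z_k,\zeta_{k+1}^+)$. Using (b), dividing by $n$ and letting $n\to\infty$ gives (c).
\end{proof}

\begin{theorem}\label{t:stab}
Assume (A).
\begin{enumerate}
\item If $ET(B)<\infty$ and $\int_{(1,\infty)}T\td\Pi_i<\infty$ for all $i$, then $(U_n)$ is tight and a stationary distribution exists. Suppose in addition that $F^{(2)}(u,\bar j)=i_0$ for all $u\geqslant u_*$ and all $\bar j$, for some $i_0$ and $u_*$. Then the stationary distribution is unique, and the law of $W_n$ converges to it in total variation.
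\item If a stationary distribution exists, then $\int_{(1,\infty)}T\td\Pi_i<\infty$ for every $i$ with $P(J_E=i)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under the hypotheses of part 1, Lemma~\ref{l:N}(e) and (f) give $ET(\xi)<\infty$. By Lemma~\ref{l:up},
\[
\limsup_{n\to\infty}P(U_n>x_0+t)\leqslant4E[T(\xi);\xi>b]+C\e^{-st}.
\]
Letting $t\to\infty$ and then $b\to\infty$ proves tightness.

If the workload hits zero in a cycle, label that cycle by its environment and by whether $K$ had been reached in the cycle at the first such moment. By the strong Markov property and lack of memory, the cycles with a given label are regeneration epochs. Cycle $n$ is labelled with probability at least
\[
P(U_{n-1}\leqslant a)\,P(B\leqslant a)\min_iP(\chi_i'>2a).
\]
For large $a$ this is bounded away from zero. There are finitely many labels, so by the elementary renewal theorem one of them has a finite mean recurrence time. The normalised occupation measure between two of its occurrences is a stationary distribution.

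Under the additional assumption we use a two-step minorisation, as in the proof of \cite[Th.~4.1]{pvz}. Fix any $a$, and let $U_0\leqslant a$. If the first cycle has environment $i$, then $\chi_i\leqslant U_1\leqslant a+B+\chi_i$. So, with probability bounded away from zero, $U_1\geqslant u_*$ and the second cycle starts below a fixed level in environment $i_0$. Given this, with probability bounded away from zero, the workload exceeds $K$ and afterwards hits zero in that cycle. On this event $W_2$ has a fixed law $\nu$. Hence, on every bounded set, the two-step kernel is bounded below by a positive multiple of $\nu$. The same then holds for the three-step kernel, so the chain is irreducible and aperiodic. By tightness, almost every path visits some bounded set infinitely often, and the chain is Harris recurrent. It has a stationary distribution, so it converges in total variation \cite[Sec.~VII.3]{apq}.

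For part 2, take $x\geqslant x_0$ with $P(U_0\leqslant x,\,J_{E,1}=i)>0$. This event is independent of the variable $\chi_i$ of the first cycle, and on it $U_1\geqslant\chi_i$. Lemma~\ref{l:low} gives $EN(\chi_i,x+h)<\infty$. Now apply Lemma~\ref{l:N}(e) and (f).
\end{proof}

With one environment and $ET(B)<\infty$, the test is necessary and sufficient. Related exact tests are known for random walks~\cite{erickson}, storage processes~\cite{brt} and affine recursions~\cite{gm}. Unlike \cite[Th.~4.1]{pvz}, our theorem does not allow multipliers larger than one.

\section{Examples}\label{s:ex}

Let $G$ be a distribution on $[0,\infty)$ with unbounded support and $\int T\td G<\infty$. Let $\Delta$ have law $G$ and be independent of the maps. For $x\geqslant x_0$, put
\begin{equation}\label{e:H}
H(x)=EN(\Delta,x)=\int\bar G(w)\nu_x(\td w).
\end{equation}
This function is the tail of a finite measure $H(\td z)$ on $(x_0,\infty)$, and $H\geqslant\bar G$. By Lemma~\ref{l:N}(c), $N(y,z)-N(y,z+t)\leqslant T(t)\1(y>z)$. Therefore
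\begin{equation}\label{e:loc}
H(z)-H(z+t)\leqslant T(t)\bar G(z),\qquad z\geqslant x_0,\ t\geqslant0 .
\end{equation}
In particular, $H$ is long-tailed whenever $\bar G=o(H)$. For bounded corrections we have $\Psi=0$, $T\leqslant1$ and $H=\bar G$. We now compute $H$ for three unbounded rules.

\subsection{A TCP-like control}\label{ss:tcp}

Let $\Psi(u)=Au$, and put $P_n=A_1\cdots A_n$. Then $H(x)=\sum_{n\geqslant0}P(P_n\Delta>x)$. If $E|\log A|<\infty$, then $T(y)$ has order $\log y$.

Here $H$ is long-tailed whenever $\bar G$ is. To see this, let $\Theta(t)=\sum_nP(P_n>t)$, which is finite for $t>0$, and write
\[
H(x)-H(x+1)=\sum_{n\geqslant0}P(x<P_n\Delta\leqslant x+1).
\]
The part of the sum with $P_n>\eps$ is $o(\bar G(x))$. The rest is at most $T(1)\bar G(x/\eps)\leqslant T(1)H(x)/\Theta(\eps)$. It is also at most $(\Theta(0)-\Theta(\eps))H(x)$. One of these two coefficients of $H(x)$ tends to zero as $\eps\downarrow0$.

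By dominated convergence, $H\sim\bar G/(1-EA^\beta)$ if $\bar G$ is regularly varying with index $-\beta<0$. Similarly, $H\sim\bar G/P(A<1)$ for lognormal and Weibull $G$.

\subsection{Sublinear removal}

Let $\Psi(u)=(u-u^\beta)^+$ with $0<\beta<1$. At high levels each step lowers $u^{1-\beta}$ by $1-\beta+o(1)$, so $T(y)$ has order $y^{1-\beta}$. The stability test thus asks for a moment of order $1-\beta$.

We have $H(x)=\sum_n\bar G(w_n)$, where $w_0=x$ and $\Psi(w_{n+1})=w_n$. Take $\bar G(x)=\exp(-x^\omega)$ with $0<\omega<1$. As $x\to\infty$, uniformly in $n$, we have $w_{n+1}-w_n\sim w_n^\beta$ and $w_{n+1}^\omega-w_n^\omega\sim\omega w_n^{\beta+\omega-1}$. If $\beta+\omega\geqslant1$, compare the sum with a geometric series. Otherwise compare it with $\int_x^\infty t^{-\beta}\bar G(t)\td t$. This gives
\[
\frac{H(x)}{\bar G(x)}\sim
\begin{cases}
1&\text{if }\beta+\omega>1,\\
(1-\e^{-\omega})^{-1}&\text{if }\beta+\omega=1,\\
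\omega^{-1}x^{1-\beta-\omega}&\text{if }\beta+\omega<1.
\end{cases}
\]
In each case $H$ is long-tailed.

\subsection{A staircase removal rule}\label{ss:stair}

Let $r_1=2$, $r_{k+1}=r_k^{12}$ and $t_k=r_k^{16}$. Let $\Psi(u)=u-r(u)$, where $r$ is continuous, $r(0)=0$, and $r$ has slope $1$ on $[0,2]$ and on the intervals $[t_k,t_k+r_{k+1}-r_k]$, and slope $0$ elsewhere. Take $\bar G(x)=x^{-3/2}$ for $x\geqslant1$. Since $r(u)=o(u)$ and $H(x)\geqslant\bar G(2x)\,x/r(2x)$, we have $\bar G=o(H)$. Hence $H$ is long-tailed.

Below $t_k$ each step removes at most $r_k$, so $H(t_k/2)\geqslant\bar G(t_k)t_k/(2r_k)=r_k^{-9}/2$. On the other hand, $N(y,t_k)\leqslant(1+y/r_{k+1})\1(y>t_k)$, so $H(t_k)\leqslant4r_k^{-20}$. Thus $H(t_k/2)^2/H(t_k)\to\infty$, and $H$ is not subexponential.

\section{Tail behaviour}\label{s:tail}

\subsection{Subexponential input}

In addition to (A), we assume the following.
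\begin{itemize}
\item[(B)] There is $G\in\mathcal S$ with $\int T\td G<\infty$ such that $P(B>x)=O(\bar G(x))$ and, for all $i$, $u$ and $\bar j$,
\[
\frac{\bar\Pi_i(x)}{\bar G(x)}\to c_i\in[0,\infty),\qquad
\frac{P(F^{(1)}(u,\bar j)>x)}{\bar G(x)}\to\gamma(u,\bar j).
\]
\end{itemize}
A stationary distribution exists by Theorem~\ref{t:stab}. We fix one, take the chain stationary, and put
\[
\kappa=E\gamma(U,J)+\frac1q\sum_{i\in\mathcal E}c_iP(J_E=i).
\]
By Lemma~\ref{l:cycle} and (S1), there is $C_0\geqslant1$ with $P(\xi>t)\leqslant C_0\bar G(t)$ for all $t$.

\begin{lem}\label{l:zeta}
$P(\zeta_1>x)/\bar G(x)\to\kappa$.
\end{lem}

\begin{proof}
Write $\zeta_1=D+D'$ with $D=F_1^{(1)}(W_0)-\Psi_1(U_0)$. We have $-B'\leqslant D\leqslant B$ and $0\leqslant\Psi_1(U_0)\leqslant U_0$. Conditioning on $W_0$ and using dominated convergence gives $P(D>x)/\bar G(x)\to E\gamma(U,J)$. By \eqref{e:WH}, Lemma~\ref{l:cycle} and (S2), $P(D'>x)/\bar G(x)\to q^{-1}\sum_ic_iP(J_E=i)$.

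Let $\chi=\max_i\chi_i$ and $\chi'=\max_i\chi_i'$. Then $-\chi'\leqslant D'\leqslant\chi$, and $(\chi,\chi')$ is independent of $(B,B')$. For $a,x>0$,
\begin{align*}
P(\zeta_1>x)&\leqslant P(D>x-a)+P(D'>x-a)+P(B+\chi>x,\ B\wedge\chi>a),\\
P(\zeta_1>x)&\geqslant P(D>x+a)-P(B>x)P(\chi\vee\chi'>a)\\
&\quad+P(D'>x+a)-P(\chi>x)P(B\vee B'>a).
\end{align*}
Divide by $\bar G(x)$, let $x\to\infty$ and then $a\to\infty$, and use (S1).
\end{proof}

For $a\geqslant x_0$, define
\[
k_a(z,x)=\int_{(a,\infty)}N((z\wedge x)+y,x)G(\td y),\qquad\rho_a=\int_{(a,\infty)}T\td G .
\]
The function $k_a$ is nondecreasing in $z$, and $k_a\leqslant\rho_a\to0$ as $a\to\infty$. Our criterion is
\begin{equation}\tag{C}
\lim_{a\to\infty}\limsup_{x\to\infty}\frac1{H(x)}\int_{(a,x]}k_a(z,x)H(\td z)=0 .
\end{equation}
It involves only $G$ and $\Psi$. The integral measures the time spent above $x$ when a second large jump lands on the remainder of an earlier one.

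\begin{lem}\label{l:C}
Each of the following implies (C):
\begin{itemize}
\item[(a)] $H$ is subexponential, which is the case if $H$ is long-tailed and $H=O(\bar G)$;
\item[(b)] $G\in\mathcal S^*$;
\item[(c)] $G$ is of dominated variation, that is, $\bar G(x/2)=O(\bar G(x))$.
\end{itemize}
\end{lem}

\begin{proof}
(a) For $z\leqslant x-a$, Lemma~\ref{l:N}(c) gives $k_a(z,x)\leqslant H(x-z)$. So the integral in (C) is at most $\int_{(a,x-a]}H(x-z)H(\td z)+\rho_aH(x-a)$. Now use (S3).

For (b) and (c) we adapt the argument of \cite[Lemma~9]{dfk}. By Lemma~\ref{l:N}(b), the integral in (C) is at most $\int D_a(w)\nu_x(\td w)$, where
\[
D_a(w)=\int_{(a,w]}\bar G((w-z)\vee a)H(\td z).
\]
In view of \eqref{e:H}, it suffices to show that $\limsup_{w\to\infty}D_a(w)/\bar G(w)\to0$ as $a\to\infty$.

(b) Split $(a,w]$ into intervals with lengths between $1/2$ and $1$. By \eqref{e:loc} and $\sup_t\bar G(t-1)/\bar G(t)<\infty$, there is a constant $C$, independent of $a$, such that for large $w$,
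\[
D_a(w)\leqslant C\int_a^{w-a}\bar G(z)\bar G(w-z)\td z+Ca\bar G(a)\bar G(w-a).
\]
Divided by $\bar G(w)$, the right side tends to $2C\int_a^\infty\bar G(z)\td z+Ca\bar G(a)$. This vanishes as $a\to\infty$.

(c) The range $z\leqslant w/2$ contributes at most $H(a)\bar G(w/2)$. By Fubini's theorem and \eqref{e:loc}, the remaining range contributes
\[
\int_{(a,\infty)}\big[H((w-y)\vee(w/2))-H(w)\big]G(\td y)\leqslant\rho_a\bar G(w/2).\qedhere
\]
\end{proof}

We can now state the main result.

\begin{theorem}\label{t:main}
Assume (A) and (B), and let $(U,J)$ have any stationary distribution.
\begin{enumerate}
\item For every $\eps>0$ there is $h$ such that $P(U>x)\geqslant(\kappa-\eps)H(x+h)$ for all large $x$.
\item If (C) holds, then for every $\eps>0$ there is $h$ such that $P(U>x)\leqslant(\kappa+\eps)H(x-h)$ for all large $x$. If moreover $H$ is long-tailed, then
\begin{equation}\label{e:main}
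\lim_{x\to\infty}\frac{P(U>x)}{H(x)}=\kappa .
\end{equation}
\item If $H$ is long-tailed and all $c_i$ are positive, then \eqref{e:main} holds if and only if (C) holds.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bound.} We have $U_1\geqslant\zeta_1$ and $P(\zeta_1>w,\,U_0>a)\leqslant C_0\bar G(w)P(U>a)$. By Lemma~\ref{l:N}(b), Lemma~\ref{l:zeta} and \eqref{e:H},
\begin{equation}\label{e:one}
E[N(U_1,x);\,U_0\leqslant a]\geqslant\big(\kappa-C_0P(U>a)+o(1)\big)H(x).
\end{equation}
Taking $a$ large and applying Lemma~\ref{l:low} proves part 1.

\emph{A bound of the right order.} Assume (C). Fix $\theta\in(0,1/2]$ and $0<\delta\leqslant1/(8C_0)$. Since $\int_{(x,\infty)}k_a(z,x)H(\td z)\leqslant\rho_aH(x)$, we can choose $x_1\geqslant a\geqslant x_0$ such that, for $x\geqslant x_1$,
\begin{equation}\label{e:choice}
\int_{(a,\infty)}k_a(z,x)H(\td z)\leqslant\delta H(x),\qquad EN(a+\xi,x)\leqslant2C_0H(x).
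\end{equation}
The second inequality follows from Lemma~\ref{l:N}(b), because $P(a+\xi>w)\leqslant2C_0\bar G(w)$ for large $w$.

Apply Lemma~\ref{l:up} with $b\geqslant a$ so large that $P(\xi>b)\leqslant\theta$ and $4E[T(\xi);\xi>b]\leqslant H(x_1)$. The function
\[
\Lambda(x)=\sup_{a\leqslant t\leqslant x}\frac{P(Z^*>t)}{H(t)}
\]
is finite, and $\Lambda(x_1)\leqslant1$ by Lemma~\ref{l:up}(c). Compare tails first in $\xi$ and then in $Z^*$, noting that $k_a(\cdot,x)$ is constant on $[x,\infty]$. For $x\geqslant x_1$ this gives
\begin{equation}\label{e:two}
E[N((Z^*\wedge x)+\xi,x);\,\xi>b,\,Z^*>a]\leqslant C_0E[k_a(Z^*,x);\,Z^*>a]\leqslant C_0\delta\Lambda(x)H(x).
\end{equation}
Since $p\geqslant1/4$, Lemma~\ref{l:up}(c) with \eqref{e:choice} and \eqref{e:two} yields
\[
P(Z^*>x)\leqslant\big(8C_0+\Lambda(x)/2\big)H(x),\qquad x\geqslant x_1 .
\]
As $\Lambda$ is nondecreasing, it follows that $\Lambda(x)\leqslant8C_0+\Lambda(x)/2$. Hence $\Lambda\leqslant16C_0$.

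\emph{The exact constant.} Lemma~\ref{l:zeta} and Lemma~\ref{l:N}(b) give $EN(a+\zeta_1^+,x)=(\kappa+o(1))H(x)$. By Lemma~\ref{l:up}(d) and \eqref{e:two}, uniformly in $n$,
\begin{equation}\label{e:ces}
\frac1n\sum_{k<n}P(Z_k>x)\leqslant\frac{\kappa+16C_0^2\delta+o(1)}{(1-\theta)^2}H(x).
\end{equation}
It remains to add $\ell_k$. With $s$ as in Lemma~\ref{l:up}, we claim that for some $C_1$,
\begin{equation}\label{e:potter}
P(Z^*>x-t)\leqslant C_1\e^{st/2}H(x),\qquad x\geqslant a,\ t\geqslant0 .
\end{equation}
Since $\bar G$ is long-tailed, $\bar G(x-t)$ is at most a constant times $\e^{st/4}\bar G(x)$, and $\bar G\leqslant H$. For $x-t\geqslant a$, combine this with $\Lambda\leqslant16C_0$, \eqref{e:loc} and the linear bound on $T$. For $x-t<a$, combine it with $1\leqslant\bar G(x-t)/\bar G(a)$. This proves \eqref{e:potter}.

By stationarity, Lemma~\ref{l:up}(a), (b) and \eqref{e:potter}, for every $k$,
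\begin{align*}
P(U>x)&\leqslant P(Z_k>x-h)+P(Z_k^*>x-\ell_k,\ \ell_k>h,\ \Omega_k)+P(\Omega_k^c)\\
&\leqslant P(Z_k>x-h)+C_1C\e^{-sh/2}H(x)+P(\Omega_k^c).
\end{align*}
Average over $k<n$, let $n\to\infty$ and use \eqref{e:ces}. We obtain
\[
\limsup_{x\to\infty}\frac{P(U>x)}{H(x-h)}\leqslant\frac{\kappa+16C_0^2\delta}{(1-\theta)^2}+C_1C\e^{-sh/2}.
\]
Choose $\theta$ and $\delta$ small, and then $h$ large. This proves the upper bound in part 2. Together with part 1, it gives \eqref{e:main} when $H$ is long-tailed.

\emph{Necessity.} Assume the hypotheses of part 3 and \eqref{e:main}. Then $\kappa>0$. Write $H=\bar G+H_1$, where
\[
H_1(t)=\sum_{n\geqslant1}P(\Psi^{(n)}(\Delta)>t)=\int_{(t,\infty)}P(\Psi(z)>t)H(\td z).
\]
We treat the two corresponding parts of the integral in (C) separately. If $\Delta'$ is an independent copy of $\Delta$, then
\[
\int_{(a,x]}k_a(z,x)G(\td z)\leqslant\int P(\Delta+\Delta'>w,\ \Delta\wedge\Delta'>a)\nu_x(\td w).
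\]
By (S1) and \eqref{e:H}, this part makes no contribution to the limit in (C).

If the first cycle has environment $i$, then $\zeta_1\geqslant X_i(e_q)-B'$. The variable $B'$ is independent of $(W_0,\Psi_1)$, and the L\'evy paths are independent of $W_0$ and the correction. As all $c_i$ are positive, Lemma~\ref{l:cycle} and (S2) give $c>0$ such that
\[
P(\zeta_1>t\mid W_0,\Psi_1)\geqslant c\,\bar G(t)
\]
for all $t$ beyond a fixed level. Also, \eqref{e:main} and comparison of tails give $P(\Psi_1(U_0)>t)\geqslant\kappa H_1(t)/2$ for large $t$. Fix $\eps\in(0,1)$ and take $h$ from Lemma~\ref{l:low}. For large $a$ and $x>a$, two more comparisons give
\begin{align*}
E[N(U_1,x+h);\,a<U_0\leqslant x]
&\geqslant c\,E[k_a(\Psi_1(U_0),x+h);\,\Psi_1(U_0)>a,\,U_0\leqslant x]\\
&\geqslant\frac{c\kappa}2\int_{(a,\infty)}k_a(z,x+h)H_1(\td z)-c\rho_aP(U>x).
\end{align*}
Add \eqref{e:one} at level $x+h$, and apply Lemma~\ref{l:low}. Using \eqref{e:main} and $H(x+h)\sim H(x)$, we find
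\[
\frac{c\kappa}2\limsup_{x\to\infty}\frac1{H(x)}\int_{(a,\infty)}k_a(z,x)H_1(\td z)
\leqslant\frac{\kappa\eps}{1-\eps}+C_0P(U>a)+c\kappa\rho_a .
\]
Letting $a\to\infty$ and then $\eps\downarrow0$ proves (C).
\end{proof}

For $\Psi=0$, the theorem gives $P(U>x)/\bar G(x)\to\kappa$, which is the subexponential case of \cite[Th.~6.1]{pvz} for comparable input tails. By Lemma~\ref{l:C}, formula \eqref{e:main} also holds for all the explicit tails $H$ found in Section~\ref{s:ex}. In Section~\ref{ss:stair}, with $\kappa>0$, it shows that Pareto input can produce a steady-state workload that is not subexponential.

\begin{remark}
Condition (C) does not follow from $G\in\mathcal S$. Let $\Psi(u)=(u-R)^+$ with $P(R>t)=t^{-1/2}$ for $t\geqslant1$. Then $H(x)=\int\bar G(x+t)\mathcal U(\td t)$, where the renewal function $\mathcal U([0,t])$ of $R$ has order $1+\sqrt t$. So $H$ is long-tailed and has the order of $\int_1^\infty\bar G(x+t)t^{-1/2}\td t$. By \cite[Sec.~6, Example~1]{dfk}, there is $G\in\mathcal S$ with finite mean for which this last function is not subexponential. Here $k_a(z,x)=H(x-z)$ for $z\leqslant x-a$, so (C) fails by (S3). By part 3, \eqref{e:main} fails as well when all $c_i$ are positive.
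\end{remark}

\subsection{Convolution equivalent input with a positive exponent}\label{ss:alpha}

For $\alpha>0$ no skeleton is needed. We replace (A) and (B) by the following assumption.
\begin{itemize}
\item[(D)] $G\in\mathcal S^{(\alpha)}$ with $\alpha>0$, $\bar\Pi_i/\bar G\to c_i\in[0,\infty)$, and $\varphi_i<q$ for all $i$. Further, $F^{(1)}(u,\bar j)\leqslant u+B$ with $P(B>x)=O(\bar G(x))$, and for all $\bar j\in\mathcal J$ and $k\in\mathcal E$,
\begin{align*}
P(F^{(1)}(u,\bar j)>x,\ F^{(2)}(u,\bar j)=k)/\bar G(x)&\to\gamma_k(u,\bar j)&&\text{as $x\to\infty$, for each $u$,}\\
P(F^{(1)}(u,\bar j)-u\in\cdot\,,\ F^{(2)}(u,\bar j)=k)&\to\mu_{\bar jk}&&\text{vaguely on $\mathbb R$, as $u\to\infty$.}
\end{align*}
\end{itemize}
Mass may escape to $-\infty$ in the last limit. In particular, $\mu_{\bar jk}=0$ for bounded corrections and for $F^{(1)}=\delta u$ with $\delta<1$, whatever $F^{(2)}$ is.

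We first prove a lemma on Markov chains. For related results on scalar chains, see Borovkov and Korshunov~\cite{bk1}. We write $\operatorname{sp}$ for the spectral radius.

\begin{lem}\label{l:chain}
Let $G\in\mathcal S^{(\alpha)}$ with $\alpha>0$. Consider a Markov chain on $[0,\infty)\times\mathcal K$, with $\mathcal K$ finite. Let $p_{jk}(u,t)$ be the probability of moving from $(u,j)$ to a level above $u+t$ with second coordinate $k$. Suppose that
\begin{itemize}
\item[(i)] $p_{jk}(u,t)\leqslant C\bar G(t)$ for all $u$ and $t$;
\item[(ii)] $p_{jk}(u,x-u)/\bar G(x)\to\kappa_k(u,j)$ as $x\to\infty$;
\item[(iii)] as $u\to\infty$, $p_{jk}(u,t)\to\bar\mu_{jk}(t)$ at the continuity points of the tail of a measure $\mu_{jk}$ on $\mathbb R$.
\end{itemize}
Put $M_{jk}=\int\e^{\alpha t}\mu_{jk}(\td t)$. For a stationary law $\pi=(\pi_k)$, let $h^+$, $h^-$ and $\boldsymbol\kappa$ be the row vectors with entries $\limsup\bar\pi_k/\bar G$, $\liminf\bar\pi_k/\bar G$ and $\int\kappa_k\td\pi$.
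\begin{itemize}
\item[(a)] If $h^+$ is finite, then $h^+\leqslant\boldsymbol\kappa+h^+M$ and $h^-\geqslant\boldsymbol\kappa+h^-M$.
\item[(b)] If $\operatorname{sp}(M)<1$, then the chain is tight, and every stationary law satisfies $h^+=h^-=\boldsymbol\kappa(I-M)^{-1}<\infty$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We split the integrals in $\bar\pi_k(x)=\sum_j\int p_{jk}(u,x-u)\pi_j(\td u)$, divide by $\bar G(x)$, and let first $x$ and then $a$ tend to infinity. By (i) and (ii), the range $u\leqslant a$ contributes $\boldsymbol\kappa_k$. The range $a<u\leqslant x-a$ contributes nothing, by (i) and (S1). Nor does $u>x+a$, since $\limsup\bar\pi_j(x+a)/\bar G(x)=h_j^+\e^{-\alpha a}$.

For the remaining range, fix $\delta>0$. By (iii) and monotonicity in $t$, for all large $u$,
\[
\bar\mu_{jk}(t+\delta)-\delta\leqslant p_{jk}(u,t)\leqslant\bar\mu_{jk}(t-\delta)+\delta,\qquad|t|\leqslant a .
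\]
By Fubini's theorem, the integral over $x-a<u\leqslant x+a$ lies between the two values
\[
\int\bar\pi_j\big(x-((t\pm\delta)\wedge a)\big)\mu_{jk}(\td t)\ \pm\ \big(\delta\bar\pi_j(x-a)+\bar\pi_j(x+a)\big).
\]
Divide by $\bar G(x)$ and apply Fatou's lemma in both directions; the integrands are bounded. Letting $\delta\downarrow0$ and then $a\to\infty$ gives the bounds $h_j^\pm M_{jk}$.

(b) The function $\bar\Gamma_{jk}(t)=\sup_{u\geqslant u_0}p_{jk}(u,t)$ is the tail of a finite measure $\Gamma_{jk}$ on $\mathbb R$. By (i), (iii) and dominated convergence, $M_{jk}'=\int\alpha\e^{\alpha t}\bar\Gamma_{jk}(t)\td t$ tends to $M_{jk}$ as $u_0\to\infty$. Fix $u_0$ with $\operatorname{sp}(M')<1$. The row sums $v$ and the column sums $v'$ of $(I-M')^{-1}$ are positive, and satisfy $M'v\leqslant\lambda v$ and $v'M'\leqslant\lambda v'$ for some $\lambda<1$.

The transition operator maps $f(u,j)=v_j\e^{\alpha u}$ to a function bounded by $\lambda f$ plus a constant. Hence the chain is tight, and every stationary law integrates $f$. In particular, $\sup_{x\in\mathbb R}\e^{\alpha x}\bar\pi_k(x)<\infty$.

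Write $(\mathcal A\phi)_k(x)=\sum_j\int\phi_j(x-t)\Gamma_{jk}(\td t)$. Stationarity and (i) give, for some $C'$,
\[
\bar\pi_k\leqslant C'\bar G+(\mathcal A\bar\pi)_k .
\]
Let $\phi_k=\min\{1,\Lambda v_k'\bar G\}$ for a constant $\Lambda$. Then
\[
(\mathcal A\phi)_k(x)\leqslant\Lambda\sum_jv_j'\int_{(-\infty,x-a]}\bar G(x-t)\Gamma_{jk}(\td t)+\sum_j\bar\Gamma_{jk}(x-a).
\]
Fix $\lambda'\in(\lambda,1)$. Use dominated convergence for $t\leqslant a$ and (S1) for $t>a$. This gives $a$, $x_1$ and $C''$, all independent of $\Lambda$, such that
\[
C'\bar G(x)+(\mathcal A\phi)_k(x)\leqslant(\lambda'\Lambda v_k'+C'')\bar G(x),\qquad x\geqslant x_1 .
\]
Take $\Lambda$ so large that the right side is at most $\Lambda v_k'\bar G(x)$ and $\phi_k=1$ on $(-\infty,x_1]$. Then $d_k=(\bar\pi_k-\phi_k)^+$ satisfies $d\leqslant\mathcal Ad$ everywhere. The finite row vector $s$ with entries $\sup_x\e^{\alpha x}d_k(x)$ therefore satisfies $s\leqslant sM'$, so $s=0$. Thus $h^+$ is finite. By (a), $h^+\leqslant\boldsymbol\kappa(I-M)^{-1}\leqslant h^-$.
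\end{proof}

For $l=0,1$ and $i,k\in\mathcal E$, define
\[
m^{(l)}_{ik}=\int\e^{\alpha t}\mu_{(1,l,i)k}(\td t),\qquad Q_{ik}=\frac q{q-\varphi_i}\,m^{(0)}_{ik}.
\]

\begin{theorem}\label{t:alpha}
Assume (D). If $\operatorname{sp}(Q)<1$, then a stationary distribution exists. Every stationary distribution has $E\e^{\alpha U}<\infty$ and
\[
\lim_{x\to\infty}\frac{P(U>x)}{\bar G(x)}=\sum_{i\in\mathcal E}\Big(d_i^{(0)}+d_i^{(1)}+\frac{q\,g_i}{q-\varphi_i}\Big),
\]
where $g=f(I-Q)^{-1}$ and
\[
d_i^{(l)}=\frac{c_i}{q-\varphi_i}E[\e^{\alpha U};\,J_I=l,\,J_E=i],\qquad
f_k=E\gamma_k(U,J)+\sum_{l,i}d_i^{(l)}m_{ik}^{(l)} .
\]
Conversely, suppose that a stationary distribution has $P(U>x)=O(\bar G(x))$ and $c_iP(J_I=0,J_E=i)>0$ for all $i$. Then $\operatorname{sp}(Q)<1$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:chain} to the chain that records the states before and after each correction in turn. Here $\mathcal K$ is the disjoint union of $\mathcal J$ and $\mathcal E$. For a correction step, (i)--(iii) follow from (D). For a cycle, (i) and (ii) follow from \eqref{e:WH} and Lemma~\ref{l:cycle}, since $Y>K$ forces $J_S=1$. As $v\to\infty$, the pair $(Y-v,J)$ under $P_{i,v}$ converges in law to $(X_i(e_q),(1,0,i))$. This gives (iii), and the only nonzero entry in row $i$ of $M$ is $M_{i,(1,0,i)}=q/(q-\varphi_i)$. The matrix $M$ consists of two off-diagonal blocks whose product is $Q$, so $\operatorname{sp}(M)^2=\operatorname{sp}(Q)$.

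Let $\operatorname{sp}(Q)<1$. Then the chain is tight. The existence argument in Theorem~\ref{t:stab} used only tightness and $F^{(1)}(u,\bar j)\leqslant u+B$, so it applies here. The equal mixture of the laws of $(U,J)$ and $F(U,J)$ is stationary for the alternating chain. By Lemma~\ref{l:chain}(b), the limits
\[
h_i^{(l)}=\lim\frac{P(U>x,\,J=(1,l,i))}{\bar G(x)},\qquad
g_k=\lim\frac{P(F^{(1)}(U,J)>x,\,F^{(2)}(U,J)=k)}{\bar G(x)}
\]
exist and are finite, and they satisfy
\begin{equation}\label{e:sys}
h_i^{(l)}=d_i^{(l)}+\1(l=0)\frac{q\,g_i}{q-\varphi_i},\qquad
g_k=E\gamma_k(U,J)+\sum_{l,i}h_i^{(l)}m_{ik}^{(l)} .
\end{equation}
Eliminating $h$ gives $g=f+gQ$. Summing the $h_i^{(l)}$ gives the stated limit.

For the converse, Lemma~\ref{l:chain}(a) shows that the lower limits satisfy \eqref{e:sys} with $\geqslant$ in place of $=$. Let $D$ be the diagonal matrix with entries $q/(q-\varphi_i)$. Then $h^{(0)}\geqslant d^{(0)}+h^{(0)}m^{(0)}D$, where $h^{(0)}$ is finite and $d^{(0)}$ is strictly positive. Hence $\operatorname{sp}(Q)=\operatorname{sp}(m^{(0)}D)<1$.
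\end{proof}

For bounded corrections and for the TCP rule we have $Q=0$, and the limit reduces to
\[
\sum_{i\in\mathcal E}\frac{c_iE[\e^{\alpha U};J_E=i]+qE\gamma_i(U,J)}{q-\varphi_i}.
\]
This expression keeps the dependence between $F^{(1)}$ and $F^{(2)}$, and so differs from the product form of the constants in \cite[Th.~6.1]{pvz}. In the inventory model of~\cite{pvz} there is one input $X$, and $F^{(1)}(u,\bar j)=u+j_2B$. There $Q=q/(q-\varphi)$, so the spectral condition is $E\e^{\alpha X(1)}<1$.

\begin{thebibliography}{99}
\bibitem{dfk} {\sc Denisov, D., Foss, S. and Korshunov, D.} (2004). Tail asymptotics for the supremum of a random walk when the mean is not finite. {\em Queueing Systems} {\bf 46,} 15--33.
\end{thebibliography}

\end{document}
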